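# Hardness of Multi-Agent Path Finding on Trees with Three Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Multi-Agent Path Finding (MAPF), agents travel to target vertices of a graph without colliding. Geft recently proved that minimizing total distance, makespan, or flowtime is NP-hard on subdivided stars, for both labeled and 2-colored agents. Those stars have an unbounded number of leaves. We prove that all six problems remain NP-hard on trees with exactly three leaves, even when all agents start and end on the same leg. The distance results also hold for Pebble Motion, where one agent moves at a time. The number of leaves is optimal, since the problems are easy on paths. To our knowledge, the best previous bound was 11 leaves, and it applied only to makespan, for labeled or 6-colored agents.

The proofs go through Stack Rearrangement, which we show to be NP-hard with three stacks (of unequal capacities in the 2-colored case). We also prove that labeled MAPF is NP-hard under all three objectives on subdivided stars of depth 2.

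## 1 Introduction

*Multi-Agent Path Finding* (MAPF) asks for collision-free routes that take a set of agents from start vertices to target vertices of a graph. The usual objectives are *total distance*, *makespan*, and *flowtime*. In the *labeled* variant each agent has its own target, and in the *colored* variant a target accepts any agent of a given color. Minimizing distance on a tree, with one agent moving at a time, is known as *Pebble Motion on Trees* (PMT).

Feasibility of pebble motion can be decided in polynomial time [9, 12], but optimization on trees was understood only recently. Fioravantes et al. proved that minimizing makespan is NP-hard on trees of maximum degree 5 [5] and on trees with 11 leaves, in the latter case also with six colors [6]. Geft [8] then proved hardness on subdivided stars for all three objectives, both labeled and 2-colored. For labeled distance and makespan those stars have depth 3. For distance, Geft also gave a separate construction of maximum degree 3. As reported in [8], Koyfman et al. [13] independently proved labeled hardness for distance and flowtime on trees, though not on subdivided stars.

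The trees in [8] have either a vertex of unbounded degree or an unbounded number of branching vertices. That paper closes by asking whether depth and degree can be reduced further.

**Stack Rearrangement.** The legs of a subdivided star behave like stacks. Han et al. [10] introduced *Stack Rearrangement* (SR), in which items are moved between the tops of stacks, and related it to pebble motion. Geft [8] proved SR NP-hard and derived the MAPF results from it. Those reductions use separate stacks for each element of the input, so they do not apply to a fixed number of stacks.

### Our Results

A tree with three leaves is a *subdivided claw*: three paths, called legs, attached to one vertex. We prove the following (Theorems 9, 11, and 12).

- **Three leaves.** Labeled and 2-colored MAPF are NP-hard on subdivided claws for each of distance, makespan, and flowtime. This holds even if the agents fill the same leg in the start and target configurations and the rest of the tree is empty.
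- **Depth 2.** Labeled MAPF is NP-hard on subdivided stars of depth 2 for each of the three objectives.

Both statements also hold for PMT. Table 1 compares them with earlier work.

| Trees | Work | Labeled | Colored |
|---|---|---|---|
| 11 leaves | [6] | makespan | makespan, 6 colors |
| Subdivided stars | [8] | all three | all three, 2 colors |
| Maximum degree 3 | [8] | distance | distance, 2 colors |
| Subdivided stars of depth 3 | [8] | distance, makespan | |
| **Three leaves** | **This work** | **all three** | **all three, 2 colors** |
| **Subdivided stars of depth 2** | **This work** | **all three** | |

*Table 1. Objectives shown to be NP-hard on restricted trees.*

A subdivided claw is at once a subdivided star, a tree of maximum degree 3, and a T-shaped subgrid. The first result therefore combines the two graph classes of [8] and covers all six problems on their intersection. With two leaves the problems are easy. Agents on a path keep their order, so the assignment to targets is forced, and in a solvable instance all agents can walk directly to their targets.

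**Techniques and their origins.** We use the correspondence between stacks and legs from [8, 10]. The schedule and counting bounds in Lemma 10 are Geft's [8], as is the use of padding agents to control flowtime. Our depth-2 construction refines the feedback arc set reduction of [8], where hardness of SR at depth 2 was anticipated without proof.

The main new ingredients are two reductions to SR with three stacks.

- The labeled reduction forces a group of items to travel repeatedly between two stacks, and each round trip represents one color in a coloring problem. Forced phases on three paths also appear in [6], where additional branches enforce them. Here the order of the items enforces them. The link between stacks and coloring overlapping intervals is due to Even and Itai [4], and König and Lübbecke [11] used such a link for sorting in stack networks.
- The 2-colored reduction simulates a queue by splitting two binary words into the same two subsequences. Buss and Soltys [2] used a queue view to prove hardness of recognizing shuffle squares. The binary case of that problem is treated in [1].

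## 2 Problem Definitions and Notation

**Definition 1 (MAPF and PMT).** There are $N$ agents on distinct vertices of a graph. In each time step, every agent waits or traverses an edge. Two agents may not occupy the same vertex at the same time or traverse an edge in opposite directions in the same step. An agent may enter a vertex as another leaves it. In the labeled variant, each agent must end at its own target. In the 2-colored variant, agents and targets have colors 0 and 1, and each target must receive an agent of its color.

The *completion time* of an agent is the first time from which it remains at its target. The *makespan* is the maximum completion time, and the *flowtime* is the sum of the completion times. The *distance* is the total number of edge traversals. PMT asks to minimize distance on a tree when only one agent moves per step.

A *subdivided star* consists of a center $c$ and paths attached to it, called *legs*. The *length* of a leg is its number of vertices, excluding $c$. The *depth* of a vertex is its distance from $c$, and the depth of the star is its maximum leg length.

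**Definition 2 (SR).** There are $N$ labeled or colored items in stacks, each of which has a capacity. A *move* takes the top item of a stack to the top of a different stack that is not full. A solution $\sigma$ is a sequence of moves from a given start configuration to a given target configuration. Its *length* $|\sigma|$ is the number of moves.

The last move of an item is its *final move*, and its other moves are *relocations*. We write $\nu_i$ for the number of relocations that precede the $i$th final move of $\sigma$.

The *rank* of an item is one plus the number of items above it. The moves of an item divide its history into *stays*. A stay is *intermediate* if it lies between two moves of the item. The *height* of a stay is the largest rank the item has during it. The *weight* $w(\sigma)$ is the sum of the heights of all intermediate stays. If every item moves, there are $|\sigma|-N$ intermediate stays, and equally many relocations. We write $\operatorname{tri}(x)=x(x+1)/2$.

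**Definition 3 (Return instance).** A *return instance* has three stacks $A,B,C$, where $A$ has capacity $N$ and contains all items at the start and in the target. These two configurations are given by words $s$ and $t$ of labels or colors, read from top to bottom. We require the last letters of $s$ and $t$ to differ.

In a return instance the bottom item must move. We call the moment just after its first move the *turning point*. At that moment $A$ is empty. Hence every item makes its first move before the turning point and its final move after it. In particular, $|\sigma|\ge 2N$ and $\nu_i\ge N$ for all $i$. First moves occur in the order of $s$, and final moves fill $A$ from bottom to top.

## 3 Hardness of Stack Rearrangement

Length will correspond to makespan, and weight to distance. Our two three-stack reductions control both quantities.

### 3.1 Three stacks with labeled items

**Theorem 4.** *Given a labeled return instance with all capacities equal to $N$, and integers $L\le 3N$ and $W$, it is NP-hard to distinguish the following cases.*

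- *Yes: some solution has length $L$ and weight $W$.*
- *No: every solution has length greater than $L$ and weight greater than $W$.*

**Proof.** In Precoloring Extension we are given a graph, an integer $k$, and colors from $\{1,\dots,k\}$ for some vertices. The question is whether these colors extend to a proper $k$-coloring. Marx [14] proved that this problem is NP-complete on unit interval graphs.

Let the graph have $n$ vertices. We may assume that $k\le n$ and that the precoloring is proper. Compute an interval representation in which no interval contains another [3], with distinct endpoints, and number the endpoints $1,\dots,2n$. Write $[\ell_v,r_v]$ for the interval of $v$. Two vertices with $\ell_u<\ell_v$ are adjacent exactly when
$$\ell_u<\ell_v<r_u<r_v.$$
Call a vertex *free* if it is not precolored, and let $\rho$ be the number of free vertices.

**Construction.** There are three kinds of *cargo* items:

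- a block $Z_j$ of $n+1$ *anchors* for each $j=1,\dots,2n-1$;
- a *runner* $x_v$ for each free vertex $v$;
- a *pin* $y_j$ for each endpoint $j$ of a precolored vertex.

Arrange $Z_1,\dots,Z_{2n-1}$ from left to right. They delimit $2n$ *slots*, with $Z_j$ between slots $j$ and $j+1$. Let $G$ be the word obtained by putting each runner $x_v$ in slot $\ell_v$. Let $G'$ be obtained instead by putting each $x_v$ in slot $r_v$ and each pin $y_j$ in slot $j$. For a color $\gamma$, let $Y_\gamma$ list the pins of the vertices precolored $\gamma$, in increasing order of index.

We add blocks $F_1,\dots,F_{2k}$ of *frame* items and set
$$s=\operatorname{rev}(G)\,(F_1Y_1F_2)(F_3Y_2F_4)\cdots(F_{2k-1}Y_kF_{2k}),$$
$$t=(F_2F_4\cdots F_{2k})(F_1F_3\cdots F_{2k-1})\,G',$$
where $\operatorname{rev}$ denotes reversal. Let $g_i$ be the number of cargo items above $F_i$ in $s$, and put
$$R=\rho+\sum_{i<2k}\operatorname{tri}(g_i).$$
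Each $F_i$ with $i<2k$ has $R+1$ items, and $F_{2k}$ has $R+1+g_{2k}$ items. Thus $N/2=k(R+1)+g_{2k}$, which is polynomial in $n$. Finally, set
$$L=2N+\rho+\sum_{i<2k}g_i,\qquad W=2\operatorname{tri}(N/2)+R.$$
Note that $L\le 2N+R\le 3N$.

**From a coloring to a solution.** Fix a proper extension of the precoloring. In *pass* 0, move the items of $G$ from $A$ to $C$. Then, for $i=1,\dots,2k$, move $F_i$ out of $A$ and perform pass $i$. The block $F_i$ goes to $B$ if $i$ is odd and to $C$ if $i$ is even.

An even pass $i$ with $0<i<2k$ moves all cargo in $B$ to $C$. Pass $2k$ moves it to $A$. The odd pass $2\gamma-1$ scans the slots $j=1,\dots,2n$ and acts as follows.

1. If $j=\ell_v$ for a free vertex $v$ of color $\gamma$, move $x_v$ from $C$ to $A$.
2. If $j=r_v$ for such a vertex, move $x_v$ from $A$ to $B$.
3. If $Y_\gamma$ contains a pin $y_j$, move it from $A$ to $B$.
4. Otherwise, move the item currently in slot $j$, if any, from $C$ to $B$.

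After treating slot $j<2n$, move $Z_j$ from $C$ to $B$. The intervals of color $\gamma$ are disjoint, so no other move involves $A$ between the two moves of a runner. All these moves are therefore valid.

After pass $2k$, stack $A$ contains $G'$. Moving the contents of $B$ and then of $C$ onto $A$ produces $t$.

Each frame item has one intermediate stay. Each cargo item has one for every block $F_i$ below it in $s$, and each runner has one more in $A$. This gives $N+\sum_{i<2k}g_i+\rho$ intermediate stays, so the length is $L$.

At the turning point, $B$ and $C$ each hold $N/2$ items, and neither ever holds more. The stays containing that moment thus contribute $2\operatorname{tri}(N/2)$ to the weight. For $i<2k$, consider the $g_i$ cargo items outside $A$ while $F_i$ leaves $A$. They are the top items of a stack that only grows in pass $i-1$ and only shrinks in pass $i$. Their stays therefore contribute $\operatorname{tri}(g_i)$. Each intermediate stay in $A$ has height 1. The weight is $W$.

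**From a solution to a coloring.** Let $\sigma$ be a solution with $|\sigma|\le L$ or $w(\sigma)\le W$. We construct a proper extension in five steps.

*Step 1: every frame block has an item that moves exactly twice.* At the turning point the items lie in two stacks, so their ranks sum to at least $2\operatorname{tri}(N/2)$. There are $|\sigma|-2N$ further intermediate stays. Hence
$$w(\sigma)\ge 2\operatorname{tri}(N/2)+|\sigma|-2N.$$
Either assumption on $\sigma$ now gives $|\sigma|-2N\le R$. Every item moves at least twice and $|F_i|>R$, so some $f_i\in F_i$ moves exactly twice.

*Step 2: the cargo alternates between $B$ and $C$.* Let $a<b$, with $a$ odd and $b$ even. Then $f_a$ leaves $A$ before $f_b$ and also returns before $f_b$. Both leave before either returns, so they cannot use the same stack. Apply this with $a=1$ and every even $b$, and with $b=2k$ and every odd $a$. After possibly exchanging the names $B$ and $C$, every odd $f_i$ uses $B$ and every even $f_i$ uses $C$.

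Let *checkpoint* $i$ be the moment just after the first move of $f_i$. At that moment, $A$ contains exactly the items below $f_i$ in $s$. No cargo item lies beneath $f_i$ in its new stack. Such an item could not leave until $f_i$ had made its final move, whereas in $t$ all cargo is below $f_i$. Thus the $g_i$ cargo items outside $A$ are all in $C$ if $i$ is odd, and all in $B$ if $i$ is even.

*Step 3: the length is at most $L$.* For $i<2k$, the stays of these $g_i$ items at checkpoint $i$ have total height at least $\operatorname{tri}(g_i)$, and they end before checkpoint $i+1$. They are therefore distinct for different $i$, and none contains the turning point. Counting every remaining intermediate stay as at least 1 gives
$$w(\sigma)\ge 2\operatorname{tri}(N/2)+\sum_{i<2k}\operatorname{tri}(g_i)+\Big(|\sigma|-2N-\sum_{i<2k}g_i\Big)=W+|\sigma|-L.$$
So $|\sigma|\le L$ under either assumption.

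*Step 4: only runners make extra moves.* The checkpoints divide $\sigma$ into passes $0,\dots,2k$. By Step 2, every anchor and runner must move in every pass. A pin of $Y_\gamma$ must move in every pass from $2\gamma-1$ onward. Together with two moves per frame item, this accounts for $L-\rho$ moves. There are thus at most $\rho$ *extra* moves. Since $|Z_j|>\rho$, each $Z_j$ contains an anchor $z_j$ that moves exactly once in every pass.

At each checkpoint, order the cargo outside $A$ from left to right by reading it downward in $C$ or upward in $B$. Use the order $G$ at the start and $G'$ at the end. In an odd pass, reading the source stack downward or the destination stack upward gives the left-to-right order. In an even pass, both readings give the right-to-left order.

Suppose that cargo item $a$ is above cargo item $b$ in the source stack when a pass begins, that both take part in the pass, and that $a$ moves only once in it. Then $a$ moves before $b$ does, and so ends the pass below $b$. This has two consequences:

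- two such items that each move once keep their left-to-right order;
- in an even pass, an item that moves once remains to the right of every item that was on its left.

In particular, $z_1,\dots,z_{2n-1}$ always appear in this order. Define the slot of a runner or pin to be one plus the number of these anchors on its left. A slot can change only in a pass in which the item makes an extra move, and it can increase only in an odd pass.

Every runner $x_v$ must go from slot $\ell_v$ to slot $r_v>\ell_v$. It therefore makes an extra move in some odd pass $2\gamma-1$. This uses up all $\rho$ extra moves, so each runner makes exactly one, and no other item makes any. Assign color $\gamma$ to $v$.

*Step 5: the coloring is proper.* The moves of $z_1,\dots,z_{2n-1}$ divide pass $2\gamma-1$ into $2n$ periods. An item that begins the pass in slot $j$ makes its first move of the pass in period $j$. An item that ends the pass in slot $j$ makes its last move of the pass in period $j$.

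If a free vertex $v$ has color $\gamma$, then $x_v$ goes from $C$ to $B$ in exactly two moves. Hence it enters $A$ in period $\ell_v$ and leaves $A$ in period $r_v$. A pin $y_j\in Y_\gamma$ moves once in this pass and never changes its slot afterward. Hence it leaves $A$, for the first time, in period $j$.

Suppose that $u$ and $v$ both have color $\gamma$ and that $\ell_u<\ell_v<r_u<r_v$. They are not both precolored. If both are free, then $x_v$ is above $x_u$ when $x_u$ leaves $A$, which is impossible. If exactly one is precolored, then one of its pins, $y_{\ell_v}$ or $y_{r_u}$, leaves $A$ while the runner of the other vertex lies above it. This is also impossible. ∎

### 3.2 Three stacks with two colors

**Theorem 5.** *Given a 2-colored return instance in which $A$ and $C$ have capacity $N$ and $B$ has capacity $D\le N/2$, it is NP-hard to distinguish the Yes and No cases of Theorem 4 with*
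$$L=2N,\qquad W=\operatorname{tri}(D)+\operatorname{tri}(N-D).$$

A capacity restriction is necessary here. Without one, sending the zeros to $B$ and the ones to $C$ solves every 2-colored return instance in $2N$ moves.

We use an intermediate problem. A *program* is a list of $m$ instructions, with parameters in unary. The $p$th instruction *writes* a binary word $x_p$ and *reads* a binary word $y_p$, chosen as follows.

- $\mathrm{Write}(i,j)$: $x_p$ is any word with $i$ zeros and $j$ ones, and $y_p$ is empty.
- $\mathrm{Read}(i,j)$: $y_p$ is any word with $i$ zeros and $j$ ones, and $x_p$ is empty.
- $\mathrm{Copy}(h)$: either $x_p=y_p=0^h$ or $x_p=y_p=1^h$.

A program is *balanced* if its Write instructions have the same total numbers of zeros and of ones as its Read instructions. It is *satisfiable* if the words can be chosen so that
$$1\,x_1\cdots x_m=y_1\cdots y_m\,1. \tag{1}$$

**Lemma 6.** *Deciding whether a balanced program is satisfiable is NP-hard.*

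**Proof.** We group the instructions into rounds. The first round is $\mathrm{Read}(0,1)$ and the last is $\mathrm{Write}(0,1)$. Every round after the first will read as many letters as its predecessor writes. Lengths do not depend on the choices, so (1) says precisely that each of these rounds reads the word written by its predecessor. The rounds in between thus transform a *current word*, which is empty at the beginning and at the end.

By surrounding one instruction with copies of $\mathrm{Copy}(1)$, a round can perform any of the following operations at a prescribed position:

- insert an arbitrary word with prescribed letter counts;
- delete a factor, requiring it to have prescribed letter counts;
- test that a factor is constant.

These give two further operations. First, we can *permute* a factor $y$ of length $h$. Insert directly after it a word $y'y''$ with $h$ zeros and $h$ ones, where $|y'|=|y''|=h$. Then delete $yy'$, requiring $h$ zeros and $h$ ones. The possible results $y''$ are exactly the rearrangements of $y$.

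Second, we can move a letter $b$ to the left across a constant block $a^h$ with $h\ge2$. Permute $a^hb$ and test that the last $h$ letters are equal. The result $b'(a')^h$ satisfies $b'+ha'=b+ha$, which forces $b'=b$ and $a'=a$.

We reduce from Exact Cover by 3-Sets, which is NP-complete [7]. Given $r$ triples from a universe of $3q$ elements, it asks whether $q$ of them partition the universe. We may assume that each element $e$ lies in $d_e\ge1$ triples.

Insert a word with $5q$ ones and $5(r-q)$ zeros. Divide it into $r$ blocks of length 5, one per triple, and test that each block is constant. This selects any $q$ triples, namely those whose blocks consist of ones.

Now process each element $e$. For each triple containing $e$, move the first letter of its block to the left across all earlier blocks. Then delete the resulting prefix of $d_e$ letters, requiring exactly one 1. Each block loses three letters in total, so its length is always at least 2. Finally, delete the remaining $2r$ letters, requiring $2q$ ones.

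The program is balanced and has polynomial size. It is satisfiable exactly when some selection covers every element once. ∎

**Proof of Theorem 5.** Take a balanced program, and put
$$D=1+\sum_p|x_p|=1+\sum_p|y_p|,\qquad K=3D.$$

**Construction.** Associate two words with each instruction.

| Instruction | $\alpha_p$ | $\beta_p$ |
|---|---|---|
| $\mathrm{Write}(i,j)$ | $1^K(0\,1^K)^i$ | $1^{(i+1)K-j}$ |
| $\mathrm{Read}(i,j)$ | $1^{(i+1)K-j}$ | $1^K(0\,1^K)^i$ |
| $\mathrm{Copy}(h)$ | $1^K0^h1^{K+h}$ | $1^{K+h}0^h1^K$ |

Each of these words begins and ends with at least $2D$ ones, and $|\alpha_p|-|\beta_p|=|x_p|-|y_p|$. Using the *separator* $Z=0^K$, define
$$s=1\,Z\alpha_1Z\cdots Z\alpha_mZ,\qquad t=Z\beta_1Z\cdots Z\beta_mZ\,1.$$
Since the program is balanced, $s$ and $t$ have the same letter counts. Their last letters differ, and their common length is $N\ge3D$.

**Structural observation.** A solution of length $2N$ distributes the items over $B$ and $C$ and then merges them back into $A$. It exists exactly when $s$ and $t$ are both interleavings of the same two words $u,v$ with $|u|\le D$. Here $u$ and $v$ are the contents of $B$ and $C$ at the turning point, read upward. If $|u|=D$, this solution has weight $W$.

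In any solution, $B$ holds some $b\le D\le N/2$ items at the turning point. Hence
$$w(\sigma)\ge\operatorname{tri}(b)+\operatorname{tri}(N-b)+|\sigma|-2N\ge W+|\sigma|-2N.$$
It therefore suffices to prove two statements: a satisfiable program yields such words $u,v$ with $|u|=D$, and any such words with $|u|\le D$ yield a solution of (1).

**Correctness.** Suppose that (1) holds. For every $p$, we can delete $x_p$ as a subsequence from $\alpha_p$, and $y_p$ from $\beta_p$, leaving equal words. For Write and Read, delete all the zeros and take the required ones from the runs around them. For Copy, the remainder is $1^{2K+h}$ if the chosen word is $0^h$, and $1^K0^h1^K$ if it is $1^h$. Also delete the first letter of $s$ and the last letter of $t$. By (1), the deleted letters spell the same word $u$ of length $D$ in both. The remaining letters spell the same word $v$.

Conversely, suppose that $s$ and $t$ are interleavings of $u$ and $v$ with $|u|\le D$. Match the corresponding letters of the two copies of $v$. This matching preserves order, and matched positions differ by at most $D$.

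The positions of corresponding separators in $s$ and $t$ also differ by at most $D$. Indeed, each such difference has the form $(1+\sum_{p\le q}|x_p|)-\sum_{p\le q}|y_p|$, and both terms lie in $[0,D]$. So the partner of a separator letter lies within distance $2D$ of the corresponding separator in the other word. All letters in this range outside that separator are ones. Hence separator letters can be matched only within corresponding separators.

Since $K>D$, every separator contains a matched letter. It follows that letters of $\alpha_p$ can be matched only to letters of $\beta_p$, and conversely. It also follows that the first letter of $s$ and the last letter of $t$ are unmatched.

Let $\hat x_p$ and $\hat y_p$ be the unmatched subsequences of $\alpha_p$ and $\beta_p$. We claim that $|\hat x_p|\ge|x_p|$, and that equality makes $(\hat x_p,\hat y_p)$ a permitted choice for instruction $p$.

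- For $\mathrm{Write}(i,j)$, all $i$ zeros and at least $j$ ones of $\alpha_p$ are unmatched. In the case of equality, all of $\beta_p$ is matched.
- For $\mathrm{Read}(i,j)$, the inequality is trivial. In the case of equality, all of $\alpha_p$ is matched, which leaves $i$ zeros and $j$ ones in $\beta_p$.
- For $\mathrm{Copy}(h)$, we have $|\hat x_p|=|\hat y_p|$. If no zero is matched, both words contain $h$ zeros. If some zero is matched, then left runs of ones can be matched only to each other, and likewise right runs. Both words then contain at least $h$ ones. In the case of equality, both are $0^h$ or both are $1^h$.

These bounds and the first letter of $s$ already account for $D$ unmatched letters. So equality holds throughout, and no separator letter is unmatched in either word. Therefore
$$1\,\hat x_1\cdots\hat x_m=u=\hat y_1\cdots\hat y_m\,1,$$
and the program is satisfiable. ∎

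### 3.3 Stacks of capacity 2

**Theorem 7.** *Consider labeled SR instances with any number of stacks, all of capacity 2, in which each item has different start and target stacks. Given such an instance and an integer $k$, it is NP-hard to distinguish the following cases.*

- *Yes: some solution has at most $k$ relocations.*
- *No: every solution has more than $k$ relocations and satisfies $\sum_i\nu_i>kN$.*

**Proof.** We reduce from Directed Feedback Vertex Set, which is NP-complete [7]. Given a loopless digraph $H$ and an integer $1\le k\le|V(H)|$, it asks whether deleting at most $k$ vertices makes $H$ acyclic.

**Construction.** Add $J=k(k+1)+1$ new vertices, called *terminals*, each with an arc from every vertex of $H$. Replace each vertex $v$ of the resulting digraph by a directed path with $d^-(v)+2+d^+(v)$ nodes. The first $d^-(v)$ nodes each receive one incoming arc of $v$, and the last $d^+(v)$ nodes each emit one outgoing arc. The arc between the two remaining nodes is the *bridge* of $v$.

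Let $M$ be the number of nodes and arcs so far. Extend the path of each terminal at its end by $kM$ nodes and $kM$ arcs. Call these $\Lambda=2kM$ elements *late*. The resulting digraph $\Gamma$ has in-degree and out-degree at most 2. A vertex $v$ *owns* the nodes and arcs of its path, together with the arcs entering that path.

The items are the $N=M+J\Lambda$ nodes and arcs of $\Gamma$. Each node $a$ has two stacks $P_a$ and $Q_a$, with the following contents from bottom to top. Arcs that do not exist are omitted.

| | $P_a$ | $Q_a$ |
|---|---|---|
| Start | $a$, first incoming arc | second incoming arc |
| Target | second outgoing arc | $a$, first outgoing arc |

There are also $k$ buffer stacks, empty at the start and in the target.

**Correctness.** Given a feedback vertex set of size at most $k$, move the bridges of its vertices to distinct buffers. Without these bridges, $\Gamma$ is acyclic. Process its nodes in topological order. For node $a$, move $a$ to $Q_a$, then its first outgoing arc to $Q_a$, and then its second outgoing arc to $P_a$. The incoming arcs of $a$ have already left their start stacks. Each outgoing arc is on top of a buffer or of a stack whose node has not yet been processed. So these moves are valid. We call this the *standard solution*.

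Now suppose that no such feedback vertex set exists. Let $\sigma$ be any solution, and let $\sigma'$ be its longest prefix with at most $k$ relocations. Let $U$ be the set of owners of the items relocated in $\sigma'$, so $|U|\le k$. Call an item *clean* if its owner is not in $U$. If a clean item moves in $\sigma'$, that move is its only move in $\sigma$.

Consider an arc $e=(a,b)$ of $\Gamma$. If $b$ is clean and moves in $\sigma'$, it goes from the bottom of $P_b$ to the bottom of $Q_b$, so $e$ must have moved earlier. If $e$ is clean and moves in $\sigma'$, it lands on $a$ in $Q_a$ or at the bottom of $P_a$, so $a$ must have moved earlier.

Suppose that a late item of a terminal outside $U$ moves in $\sigma'$. The digraph $H-U$ contains a cycle. Starting at the late item, walk backward in $\Gamma$ along the terminal's path, then into the path of a vertex on this cycle, and then around the cycle forever. Every item on this walk is clean, so each moves strictly earlier than the one before it. This is impossible.

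Thus at least $(J-k)\Lambda$ items do not move in $\sigma'$. In particular $\sigma'\ne\sigma$, so $\sigma$ has a $(k+1)$st relocation, and all these items make their final moves after it. Hence
$$\sum_i\nu_i\ge(J-k)(k+1)\Lambda=kJ\Lambda+\Lambda>kN.\qquad∎$$

## 4 Hardness of distance-optimal motion

For an SR instance $I$, define a MAPF instance $T(I)$ on a subdivided star. Each stack becomes a leg whose length is its capacity. In the start and target configurations, an item of rank $r$ is placed at depth $r$. Let $\Delta_s$ and $\Delta_t$ be the sums of the depths of the start and target vertices.

From now on we assume that every solution of $I$ moves every item. This holds for all instances in Section 3.

Every solution of $T(I)$ *induces* a solution of $I$, as follows. A *visit* is a maximal time interval during which one agent occupies $c$. In each visit, an agent arrives from a leg and departs into a leg. Agents within a leg keep their order, and no agent can enter a leg in the step in which another leaves it. The visits therefore act on the legs as pops and pushes. Immediately after a push, the leg contains exactly the items of the corresponding stack, in order, so capacities are respected. Discarding the visits that return an agent to the leg it came from leaves the induced solution.

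**Lemma 8.**

*(a) A solution of $T(I)$ that induces $\sigma$ has distance at least $\Delta_s+\Delta_t+2w(\sigma)$.*

*(b) Let $\sigma$ be a solution of $I$. Suppose that each item's first stay has height equal to its initial rank, and its last stay has height equal to its final rank. Then $T(I)$ has a solution of distance $\Delta_s+\Delta_t+2w(\sigma)$ that moves one agent at a time.*

**Proof.** (a) An intermediate stay attains its height $h$ immediately after some push onto its stack. The agent is then at depth at least $h$, so it travels at least $2h$ between the two visits that delimit the stay. The travel before the agents' first visits and after their last visits adds at least $\Delta_s+\Delta_t$.

(b) Perform the moves of $\sigma$ one after another. For each stay, park the agent at depth equal to the height of the stay. This depth is at most the leg length, and by assumption it agrees with the start and target positions. If $x$ lies above $y$ in a stack, the current stay of $x$ is contained in that of $y$, and $y$ has the larger rank throughout it. Thus $y$ is parked strictly deeper than $x$. Every moving agent therefore has a free path through $c$ to its next parking vertex. The lengths of these paths sum to the stated value. ∎

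**Theorem 9.** *PMT and distance-optimal MAPF are NP-hard (i) for labeled and for 2-colored agents on subdivided claws, even if the agents fill the same leg at the start and in the target and occupy no other vertex, and (ii) for labeled agents on subdivided stars of depth 2.*

**Proof.** For (i), take $I$ from Theorem 4 or Theorem 5. Since $A$ is full at the start and at the end, every solution satisfies the assumption of Lemma 8(b). By that lemma, in both motion models, $T(I)$ has a solution of distance at most $N(N+1)+2W$ exactly in the Yes case.

For (ii), take $I$ from Theorem 7. The standard solution satisfies the assumption of Lemma 8(b) and has weight at most $k$. In the No case, every solution has more than $k$ intermediate stays and hence weight greater than $k$. The threshold $\Delta_s+\Delta_t+2k$ separates the two cases. ∎

## 5 Hardness of time-optimal objectives

The next lemma records the schedule and counting bounds of [8] in the form we need.

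**Lemma 10.**

*(a) A solution of $T(I)$ that induces $\sigma$ has makespan at least $|\sigma|+1$ and flowtime at least*
$$\Delta_t+\operatorname{tri}(N)+\sum_{i=1}^N\nu_i.$$

*(b) For every solution $\sigma$ of $I$, the instance $T(I)$ has a solution of makespan at most $|\sigma|+1$.*

**Proof.** (a) Visits are disjoint and $c$ is empty at time 0. So the agent making the $j$th move is at $c$ at some time at least $j$. This gives the makespan bound. The $i$th final move is move number $i+\nu_i$, and its agent then needs at least as many further steps as its target depth. Summing over $i$ gives the flowtime bound.

(b) Two consecutive moves of the same item can be merged or cancelled, so assume that there are none. Then the source of each move differs from the destination of the previous one.

In the *packed schedule*, the agent of the $j$th move is at $c$ at time $j$. The other agents occupy the vertices of their legs closest to $c$, in stack order. Between times $j$ and $j+1$, one agent enters a leg whose occupants all step away from $c$. The next agent leaves a different leg, whose occupants all step toward $c$. In the first and last steps only one of these two actions occurs. There are no conflicts, and the target is reached at time $|\sigma|+1$. ∎

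**Theorem 11.** *Makespan-optimal MAPF is NP-hard in settings (i) and (ii) of Theorem 9.*

**Proof.** By Lemma 10, the optimal makespan of $T(I)$ is one more than the minimum length of a solution of $I$. Use the threshold $L+1$ for the instances of Theorems 4 and 5, and the threshold $N+k+1$ for those of Theorem 7. ∎

**Theorem 12.** *Flowtime-optimal MAPF is NP-hard in settings (i) and (ii) of Theorem 9.*

**Proof.** We treat the three constructions in turn.

**Two colors on claws.** Take $I$ from Theorem 5. In the Yes case there is a solution of makespan at most $2N+1$, and hence of flowtime at most $N(2N+1)$. In the No case, every induced solution has $\nu_i\ge N$ for all $i$, and $\nu_N=|\sigma|-N>N$. By Lemma 10(a), the flowtime exceeds $N(N+1)+N^2=N(2N+1)$.

**Labeled agents on claws.** Take $I$ from Theorem 4. Put the same word of $K=NL+1$ new *padding* items on top of both $s$ and $t$, and increase all capacities to $N'=N+K$. This gives a return instance $I'$ of polynomial size. With $\mu=L+K-N$, set the threshold to
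$$\Phi=N'(L+2K+1)=N'(N'+1)+N'\mu.$$

In the Yes case, move the padding to $B$, perform a solution of $I$ of length $L$, and move the padding back. By Lemma 10(b), $T(I')$ has a solution of makespan at most $L+2K+1$. Its flowtime is at most $\Phi$.

In the No case, consider any solution of $I'$. Deleting the padding items and their moves leaves a solution of $I$, so the original items make at least $L+1-N$ relocations. The original items lie below the padding in the target, so their final moves are the first $N$ final moves. For $i>N$, the $i$th final move therefore follows all relocations of original items, as well as the $K$ first moves of the padding. Hence $\nu_i\ge\mu+1$ for $i>N$. For $i\le N$ we have $\nu_i\ge N'\ge\mu-L$. Thus
$$\sum_{i=1}^{N'}\nu_i\ge N'\mu+K-NL>N'\mu.$$
By Lemma 10(a), every solution of $T(I')$ has flowtime greater than $\Phi$.

**Labeled agents at depth 2.** Take $I$ from Theorem 7, with threshold $\Delta_t+\operatorname{tri}(N)+kN$. In the No case, Lemma 10(a) shows that every solution exceeds it.

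In the Yes case, the standard solution never moves an item twice in a row, so we may use its packed schedule. An agent with target depth 1 completes one step after its last visit. An agent with target depth 2 is a node whose first outgoing arc is pushed onto it in the very next move, so it completes two steps after its last visit. Since every $\nu_i\le k$, the flowtime is at most the threshold. ∎

## 6 Conclusion

A single junction of degree 3 is enough to make optimal MAPF NP-hard under all three standard objectives, for labeled agents and for two colors. This locates the boundary in terms of the number of leaves: two leaves are easy and three are hard. For labeled agents, hardness also holds on subdivided stars of depth 2. The two restrictions cannot be imposed together, since they would leave only finitely many trees.

Two questions remain open here. All three legs in our claws grow with the input; does hardness persist when one leg has constant length, or consists of a single vertex? Our reductions also concern exact optimization only. Do any of the six problems admit a polynomial-time approximation scheme on subdivided claws?

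## References

1. L. Bulteau and S. Vialette. Recognizing binary shuffle squares is NP-hard. *Theoretical Computer Science* 806, 2020.
2. S. Buss and M. Soltys. Unshuffling a square is NP-hard. *Journal of Computer and System Sciences* 80(4), 2014.
3. D. G. Corneil, H. Kim, S. Natarajan, S. Olariu, and A. P. Sprague. Simple linear time recognition of unit interval graphs. *Information Processing Letters* 55(2), 1995.
4. S. Even and A. Itai. Queues, stacks and graphs. In *Theory of Machines and Computations*, Academic Press, 1971.
5. F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, and M. Opler. Exact algorithms and lowerbounds for multiagent path finding: Power of treelike topology. *AAAI*, 2024. arXiv:2312.09646.
6. F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, M. Opler, and T. A. Vu. Solving multiagent path finding on highly centralized networks. *AAAI*, 2025. arXiv:2412.09433.
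7. M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.
8. T. Geft. Hardness of multi-agent path finding on trees: A unified approach. *ESA*, 2026. arXiv:2606.06686.
9. G. Goraly and R. Hassin. Multi-color pebble motion on graphs. *Algorithmica* 58(3), 2010.
10. S. D. Han, N. M. Stiffler, K. E. Bekris, and J. Yu. Efficient, high-quality stack rearrangement. *IEEE Robotics and Automation Letters* 3(3), 2018.
11. F. G. König and M. E. Lübbecke. Sorting with complete networks of stacks. *ISAAC*, 2008.
12. D. Kornhauser, G. Miller, and P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. *FOCS*, 1984.
13. Koyfman et al., 2026. Cited as described in [8], where it is reference 22.
14. D. Marx. Precoloring extension on unit interval graphs. *Discrete Applied Mathematics* 154(6):995–1002, 2006.
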